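# Self-supervised Transfer Learning via a Blind Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised objectives avoid collapse by letting samples see one another, through negative pairs, batch statistics or a trained auxiliary player. We ask how much the auxiliary player of Adversarial Contrastive Training (ACT) must know about the data. If an objective is judged by its minimizers, we show that separating $K$ classes requires $\Omega(K)$ statistics. Our main result is that a training process requires none. We replace the adversary by fresh Gaussian noise acting on fixed Fourier features of the embedding. Every resulting loss is a sum over single positive pairs and is minimized by a constant encoder. Nevertheless, perturbed proximal gradient descent on these losses learns the classes. For encoders that are linear in fixed features, we prove this from every initialization, including exact collapse, and at every time after a polynomial burn-in. The result allows misspecification and arbitrarily placed false positive pairs. The embedding dimension is logarithmic in $K$, whereas ACT needs dimension $\Omega(K)$. One labeled example per class then gives downstream error of optimal order in the false-pair rate and the spectral gap.

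## 1 Introduction

An encoder $f$ is pretrained without labels by aligning two augmented views $x_1,x_2$ of the same sample, that is, by reducing

$$\mathcal L_{\rm align}(f)=\mathbb E|f(x_1)-f(x_2)|^2 .$$

A constant encoder does this perfectly, so a second mechanism must prevent collapse. Contrastive methods compare different samples (Chen et al., 2020). Covariance methods use batch statistics (Zbontar et al., 2021; Bardes et al., 2022), which makes their mini-batch gradients biased.

Duan et al. (2025) proposed to remove this bias with an adversary. Their method, ACT, plays a game on

$$\mathcal L_{\rm align}(f)+\lambda\big\langle \mathbb E[f(x_1)f(x_2)^\top]-I,\;G\big\rangle_F .$$

For fixed $G$ this loss is an average over single pairs. However, the maximizing $G$ is the second-moment matrix of the embeddings minus the identity. The interaction between samples has moved into the adversary. This raises the question we study: *how much of that interaction is necessary?*

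Some interaction appears unavoidable, and for minimizers we prove that it is. Yet a training process can dispense with it. Consider

$$\mathcal L(f,G)=\mathbb E\Big[|f(x_1)-f(x_2)|^2+\lambda\big(|f(x_1)|^2-2\langle G,\psi(f(x_1))\rangle\big)\Big].\tag{1}$$

Here $\psi$ is a fixed vector of sines and cosines. The adversary $G$ is a standard Gaussian vector, redrawn in each round independently of the data and the encoder. We call the resulting method **B**lind **A**dversarial **T**raining (BAT).

For each $G$, the loss (1) is minimized by a constant encoder. Its average over $G$ is minimized only by $f=0$. We prove that if one takes a single proximal gradient step per draw of $G$, then each class contracts to a small cloud and the clouds stay a constant distance apart.

The mechanism is instability. The random gradient field stretches small differences between embeddings. Alignment undoes this stretching within a class, but false pairs are too rare to undo it between classes. The difficulty is that false pairs exert forces far larger than the initial distance between two merged classes, and these forces could conceivably hold the classes together. A coupling argument rules this out.

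### 1.1 Related work

**Preventing collapse.** Dai et al. (2026) analyze mini-batch bias and give unbiased objectives, which still compare samples. BYOL (Grill et al., 2020) uses a predictor fitted to the data. Its dynamics have been analyzed for linear networks by Tian et al. (2021) and for a specific feature model by Wen and Li (2022). Bojanowski and Joulin (2017) and Almpanakis and Kreshuk (2026) maintain auxiliary quantities at the level of the dataset. To our knowledge, no earlier guarantee recovers the classes from collapse using a regularizer that reads one embedding at a time and has no fitted state.

**Downstream guarantees.** Bounds of the form "false-pair rate divided by spectral gap" go back to HaoChen et al. (2021). Requiring expansion only within the encoder class follows HaoChen and Ma (2023). These results, like that of Duan et al. (2025), concern global minimizers in dimension at least $K$. Ours concerns the iterates of an algorithm in logarithmic dimension.

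**Random signals and chaos.** A graph can be clustered without orthogonalization by applying a filter of finite length to random signals (Lin and Cohen, 2010; Tremblay et al., 2016). We instead need a process that can run indefinitely and can recover from any state.

Several ingredients of our mechanism are known:

- Random fields and random layers separate nearby points (Baxendale and Harris, 1986; Poole et al., 2016).
- Coupling competes with chaos (Pecora and Carroll, 1998), which has been used for clustering (Angelini et al., 2000).
- Closest to our dynamics, Epping et al. (2024) linearize infinitely wide random graph networks at the collapsed state and find a chaotic phase without oversmoothing.

These works do not give a global guarantee of class recovery in finite dimension.

Our proof compares two nearby trajectories, as Jin et al. (2017) do at saddle points. It also couples their noise to control unstable directions, in the spirit of Hairer (2002).

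### 1.2 Contributions

- We prove that BAT separates the classes from every initialization, at every sufficiently late time, in dimension logarithmic in $K$ (Theorem 3.1).
- We derive a finite-sample guarantee for one-shot transfer (Theorem 3.2). For arbitrary encoder classes we prove that separation, once present, lasts exponentially long (Proposition 3.3).
- We show that objectives based on finitely many statistics need $\Omega(K)$ of them (Theorem 3.4). We also show that randomizing the quadratic adversary of ACT does not work (Proposition 3.5).

### 1.3 Organization

Section 2 presents the method. Section 3 states the results and sketches the main proof. Section 4 concludes. Appendix A proves the negative results and Appendix B proves the positive ones.

## 2 Blind Adversarial Training

### 2.1 Preliminaries and notation

A positive pair $(x_1,x_2)$ has a symmetric law on $\mathcal X\times\mathcal X$ with marginal $\mu$. The latent label is $y:\mathcal X\to[K]$, where $K\ge2$. Every class has mass at least $p>0$.

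We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a function $g$ on $\mathcal X$, $\|g\|$ is its $L^2(\mu)$ norm and $|g|_\infty$ is its supremum norm. For matrix-valued functions, the pointwise norm is the operator norm. Let $\Pi g=\mathbb E[g(x)\mid y(x)]$.

Fix a feature map $\phi:\mathcal X\to\mathbb R^D$ with $|\phi|\le1$, and let $V$ be the span of its coordinates. Encoders have the form $f=\Theta\phi$ with $\Theta\in\mathbb R^{d\times D}$, so $d$ is the embedding dimension. If $\mathcal X$ is finite, $V$ may contain all functions. This models a network that can fit arbitrary values on the views.

### 2.2 Blind adversarial training

Given $M>0$ and frequencies $\omega_1,\dots,\omega_m\in\mathbb R^d$, define the Fourier features (Rahimi and Recht, 2007)

$$\psi(z)=\frac{1}{M\sqrt{dm}}\big(\cos(M\omega_j^\top z),\ \sin(M\omega_j^\top z)\big)_{j\le m}\in\mathbb R^{2m}.$$

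**Definition 2.1.** The frequencies are *$(\tau,L)$-accurate* if all derivatives of order at most six of

$$\chi(\theta)=\frac1m\sum_j\cos(\omega_j^\top\theta)-e^{-|\theta|^2/2}$$

have multilinear operator norm at most $\tau$ on $\{|\theta|\le L\}$.

Polynomially many Gaussian frequencies have this property (Lemma B.1). They are chosen once, without data.

---

**Algorithm 1** Blind adversarial training (BAT)

**Require:** any $f_0=\Theta_0\phi$, and parameters $\lambda,\varepsilon,\delta>0$.

For $t=0,1,\dots$:

1. Draw $G_t\sim N(0,I_{2m})$ and put $F_t(z)=\nabla_z\langle G_t,\psi(z)\rangle$.
2. Find $\Theta$ such that $f=\Theta\phi$ minimizes, up to an additive error $\lambda\delta^2$,
$$\mathcal Q_t(f)=\mathbb E\big[|f(x_1)-f(x_2)|^2+\lambda|f(x_1)-F_t(f_t(x_1))|^2\big].\tag{2}$$
3. Draw $Z_t\in\mathbb R^{d\times D}$ with independent $N(0,1)$ entries. Set $f_{t+1}=(\Theta+\varepsilon Z_t/\sqrt d)\phi$.

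---

*Remark 2.2.* Step 2 is a proximal gradient step for (1) in $L^2(\mu)$, with step size $1/(2\lambda)$. The explicit step on the regularizer sends $f_t$ to $F_t\circ f_t$, and the implicit step handles alignment and the constraint $f\in V^d$. It can also be read as self-distillation through a random, untrained head. Problem (2) is least squares, and one pair gives an unbiased gradient for it. Any solver that meets the tolerance may be used. Step 3 only breaks exact ties, and $\varepsilon$ may be extremely small.

### 2.3 Downstream task

The target distribution $P_{\rm tar}$ has the same labeling function $y$. We receive one example $x^{(k)}\sim P_{\rm tar}(\cdot\mid y=k)$ from each class and use the affine probe

$$Q_f(x)=\arg\min_k|f(x)-f(x^{(k)})|,\qquad {\rm Err}(Q_f)=P_{\rm tar}\big(Q_f(x)\ne y(x)\big).$$

## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption 1 (connected classes).** For some $\gamma\in(0,1]$ and all $g\in V$,

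$$\mathbb E\big[(g(x_1)-g(x_2))^2\,\mathbb 1\{y(x_1)=y(x_2)\}\big]\ge\gamma\|g-\Pi g\|^2 .$$

This is a spectral gap within classes. It is required only on $V$, so augmentations of different samples need not overlap.

**Assumption 2 (false pairs).** $\mathbb P(y(x_1)\neq y(x_2))\le\eta$.

Nothing is assumed about where the false pairs lie.

**Assumption 3 (misspecification).** There is $\pi=U\phi:\mathcal X\to\mathbb R^K$ with $\|U\|_{\rm op}\le\mathcal K$, where $\mathcal K\geq 1$, such that $\mathbb E\|\pi(x)-e_{y(x)}\|_{\ell_1}^2\le\eta$.

### 3.2 End-to-end theoretical guarantee

Let $\kappa$ be a sufficiently small absolute constant, and then let $C_0$ be a sufficiently large one. Set

$$M=C_0\sqrt{\log(1/p)},\quad \lambda=\frac{\kappa^2\gamma}{M^2},\quad \tau=\frac{\kappa p}{M},\quad L=\frac{10M}{p},\quad \delta=\frac{\varepsilon\sqrt p}{8\mathcal K\sqrt d},\tag{3}$$

and use $(\tau,L)$-accurate frequencies. For $\alpha\in(0,1)$ put

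$$J=\lceil\log_2(1/\delta)\rceil+3,\qquad N=\lceil 8K+8\log(2/\alpha)\rceil,\qquad t_0=5J(N+1).$$

Write $c_t(k)=\mathbb E[f_t(x)\mid y(x)=k]$ for the class centers.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold and*

$$\sigma^2:=\frac\eta\gamma+\varepsilon^2\le\frac{\kappa^6p}{M^2},\qquad d\ge4\log\frac{4K^2t_0}{\alpha}.\tag{4}$$

*Then for every initialization and every $t\ge t_0$, with probability at least $1-\alpha$,*

$$\max_k|c_t(k)|\le4,\qquad \min_{k\ne l}|c_t(k)-c_t(l)|\ge\tfrac12,\qquad \|f_t-\Pi f_t\|\le25\sigma.\tag{5}$$

In particular, it suffices to take

$$d=O\Big(\log\frac K\alpha+\log\log\frac{\mathcal K}{\varepsilon p}\Big),\qquad t_0=O\Big(\big(K+\log\tfrac1\alpha\big)\log\frac{\mathcal Kd}{\varepsilon p}\Big).$$

The admissible false-pair rate is of order $\gamma p/\log(1/p)$. It does not shrink as $|\mathcal X|$, $D$ or $\mathcal K$ grows, or as $\varepsilon\to0$.

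For the sample version, let $\widetilde V$ be the span of $V$ and the class indicators. Assume that $g(x)^2\le\Lambda\|g\|^2$ for all $x$ and all $g\in\widetilde V$.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold. Suppose also that $P_{\rm tar}\le\beta\mu$ and that all target classes have mass at least $p_{\rm tar}$. Draw $n_s\ge32(\Lambda/\gamma)\log(4\Lambda/\alpha)$ positive pairs. Run Algorithm 1 on their symmetrized empirical law, with $(\gamma,p,\eta)$ replaced by*

$$\big(\gamma/4,\ \ p/2,\ \ 2\eta+n_s^{-1}\log(1/\alpha)\big)$$

*in (3) and (4), and assume that (4) holds. Then for every $t\ge t_0$,*

$${\rm Err}(Q_{f_t})\le \mathcal E:=C\beta\Big(\frac{\eta}{\gamma}+\frac{\log(1/\alpha)}{\gamma n_s}+\varepsilon^2\Big)$$

*with probability at least $1-3\alpha-\mathcal E/p_{\rm tar}$, where $C$ is absolute.*

*Remark.* The order $\eta/\gamma$ cannot be improved. Take three views $a,b,c$ with masses $(1-w)/2,(1-w)/2,w$, where $w=\eta/\gamma$ is small. Give probability $\eta/2$ to each ordered pair joining $c$ to $a$ or $b$, and put the remaining mass on the diagonal. Both partitions $\{a,c\},\{b\}$ and $\{a\},\{b,c\}$ satisfy the assumptions. Unless a labeled example equals $c$, no method can distinguish them, so the error is $\Omega(w)$ for one of them. In particular, once $\eta/\gamma$ reaches $p$, the unavoidable error is comparable to a whole class.

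Linearity in $\Theta$ is used only to escape from merged states.

**Proposition 3.3.** *Let $\mathcal F$ be any class of encoders, for example deep networks, whose coordinates satisfy the inequality in Assumption 1. Suppose that Assumption 2 holds and that $\mathbb E\|\pi-e_y\|_{\ell_1}^2\le\eta$ for some $\pi$. Suppose that $\mathcal F$ contains $\sum_k\pi_kb_k$ whenever $\max_k|b_k|\le3$.*

*Use (3), let $f_{t+1}$ minimize (2) over $\mathcal F$, and let $\eta/\gamma\le\sigma^2\le\kappa^6p/M^2$. Assume that $f_0$ satisfies the first and third bounds in (5), and that its centers are more than $\kappa/M$ apart. Then (5) holds simultaneously for $2\le t\le T$ with probability at least $1-2TK^2e^{-d/4}$.*

### 3.3 What other adversaries need

Let $\mathcal Z\subset\mathbb R^d$ be compact, and let $\vartheta:\mathcal Z^2\to\mathbb R^r$ and $\Phi:\mathbb R^r\to\mathbb R$ be continuous. An *objective with $r$ statistics* is

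$$\mathcal J(f)=\mathcal L_{\rm align}(f)+\Phi\big(\mathbb E\,\vartheta(f(x_1),f(x_2))\big),\qquad f:\mathcal X\to\mathcal Z\text{ measurable}.$$

Maximizing out the adversary of ACT gives such an objective, with $\vartheta(z,z')=zz'^\top$, $\Phi=\lambda\|\cdot-I\|_F^2$ and $\mathcal Z=\{B_1\le|z|\le B_2\}$.

**Theorem 3.4.** *Fix $\mathcal J$, an integer $K_0\geq2$ and $\eta\in(0,1/2]$. There is a problem with between $K_0$ and $K_0+r+2$ classes, whose masses do not depend on $\eta$, that satisfies Assumption 1 on all of $L^2(\mu)$ with $\gamma=1$, satisfies Assumption 2, and has the following properties.*

1. *Some global minimizer of $\mathcal J$ admits no classifier with accuracy above $(r+2)/K_0$.*
2. *If $\vartheta$ depends on one view only, this holds for every global minimizer.*

*For ACT with $B_1^2\le d\le B_2^2$ and $d$ dividing $K_0$, there is such a problem with $K_0$ equal classes on which every global minimizer has accuracy at most $d/K_0$.*

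Theorem 3.1 applies to these problems when $\eta$ is small and $V$ contains the class indicators. The next result shows that weight noise and a random quadratic adversary cannot replace the Fourier adversary.

**Proposition 3.5.** *For every $\eta\in(0,1/2]$ there is a problem with four classes, satisfying Assumptions 1–3 with $\gamma=1$, for which the following holds. Run Algorithm 1 with exact steps, $f_0=0$, any $\lambda>0$ and $F_t(z)=A_tz$. Here the $A_t$ are i.i.d. matrices with any fixed law, independent of the weight noise. Then for all $0<a<b$,*

$$\lim_{\varepsilon\to0}\ \sup_t\ \mathbb P\big(a\le|c_t(k)-c_t(l)|\le b\ \text{ for all }k\neq l\big)=0 .$$

### 3.4 Proof sketch of Theorem 3.1

**Step 1.** The field $F_t$ expands distances by about $M$, and the proximal step contracts variation within classes by $\kappa/M$. Thus the classes become tight. Two centers farther apart than $\kappa/M$ move to distance at least $1/2$ and stay there (Appendix B.2).

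**Step 2.** Suppose that some classes are merged. We compare two runs that differ by a splitting perturbation, which is small enough to be hidden by the weight noise. False pairs carry this perturbation to other groups of classes, where it would also grow. We therefore rotate the Gaussian vector of the second run so as to cancel the displacement of each group. The rotation preserves the law of that run (Appendix B.3).

**Step 3.** Only the splitting component now expands. It at least doubles in each round, so with high probability the two runs cannot both stay merged for $J$ rounds. Their laws are almost equal, so each run splits with constant probability (Appendix B.4).

**Step 4.** At most $K-1$ splits are needed. We apply this argument to the last $t_0$ rounds before time $t$ (Appendix B.5).

## 4 Conclusions

The information that an adversary needs depends on how it is used. An objective whose minimizers separate $K$ classes needs $\Omega(K)$ statistics. An adversary that keeps moving needs no information about the data.

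The results are theoretical, and we have run no experiments. Global recovery is proved for encoders that are linear in fixed features. For general networks we prove only that separation persists. The number of Fourier features is a large polynomial that we have not optimized. Our gap and density-ratio assumptions also differ from the augmentation and Wasserstein assumptions of Duan et al. (2025). Global recovery under gradient descent on all layers of a deep network remains open.

## References

- K. Almpanakis and A. Kreshuk. IConE: Batch independent collapse prevention for self-supervised representation learning. arXiv:2603.15263, 2026.
- L. Angelini, F. De Carlo, C. Marangi, M. Pellicoro and S. Stramaglia. Clustering data by inhomogeneous chaotic map lattices. *Phys. Rev. Lett.*, 2000.
- A. Bardes, J. Ponce and Y. LeCun. VICReg. *ICLR*, 2022.
- P. Baxendale and T. Harris. Isotropic stochastic flows. *Ann. Probab.*, 1986.
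- P. Bojanowski and A. Joulin. Unsupervised learning by predicting noise. *ICML*, 2017.
- T. Chen, S. Kornblith, M. Norouzi and G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.
- B. Dai, N. Li and D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
- C. Duan, Y. Jiao, H. Lin, W. Ma and J. Z. Yang. Adv-SSL: Adversarial self-supervised representation learning with theoretical guarantees. *NeurIPS*, 2025. arXiv:2408.08533. Earlier version: *Self-supervised Transfer Learning via Adversarial Contrastive Training*.
- B. Epping, A. René, M. Helias and M. Schaub. Graph neural networks do not always oversmooth. *NeurIPS*, 2024.
- J.-B. Grill et al. Bootstrap your own latent. *NeurIPS*, 2020.
- M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probab. Theory Relat. Fields*, 2002.
- J. Z. HaoChen and T. Ma. A theoretical study of inductive biases in contrastive learning. *ICLR*, 2023.
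- J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- F. Lin and W. Cohen. Power iteration clustering. *ICML*, 2010.
- L. Pecora and T. Carroll. Master stability functions for synchronized coupled systems. *Phys. Rev. Lett.*, 1998.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- Y. Tian, X. Chen and S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.
- N. Tremblay, G. Puy, R. Gribonval and P. Vandergheynst. Compressive spectral clustering. *ICML*, 2016.
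- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Z. Wen and Y. Li. The mechanism of prediction head in non-contrastive self-supervised learning. *NeurIPS*, 2022.
- J. Zbontar, L. Jing, I. Misra, Y. LeCun and S. Deny. Barlow Twins. *ICML*, 2021.

## A Why Other Adversaries Fail

### A.1 Proof of Theorem 3.4

Let $\mathcal T\subset\mathbb R^{1+r}$ consist of the vectors $(\mathbb E|z-z'|^2,\mathbb E\vartheta(z,z'))$, where $z,z'$ are i.i.d. from a law $\nu$ on $\mathcal Z$. This set is compact. Minimize $(s,u)\mapsto s+\Phi(u)$ over its convex hull. By Carathéodory's theorem, a minimizer is a convex combination of at most $r+2$ points of $\mathcal T$. Denote their weights by $w_j>0$ and their laws by $\nu_j$.

Create a group of mass $w_j$ for each $j$, and divide it into $\lceil K_0w_j\rceil$ classes of equal mass. Each class is a copy of $[0,1]$ with the uniform law. To draw a pair, first draw a class. With probability $1-\eta$, take two independent views from that class. Otherwise, take two independent views from its group. Assumption 2 holds, and Assumption 1 holds because $2(1-\eta)\ge1$.

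The alignment and statistics of any encoder lie in ${\rm conv}\,\mathcal T$. An encoder that gives every class of group $j$ the law $\nu_j$ is therefore a global minimizer. Given the group, its embedding is independent of the class. Thus every classifier has accuracy at most

$$\sum_j\frac{w_j}{\lceil K_0w_j\rceil}\le\frac{r+2}{K_0}.$$

Suppose that $\vartheta$ depends on one view. Writing each $\nu$ as a mixture of point masses preserves the statistics and gives zero alignment. Hence every global minimizer has zero alignment. Since $\eta>0$, it is almost everywhere constant on each group, and the same bound follows.

For ACT, take $d$ groups of mass $1/d$. Mapping group $j$ to $\sqrt d\,e_j$ gives loss zero. So every global minimizer is constant on groups and has accuracy at most $d/K_0$. ∎

### A.2 Proof of Proposition 3.5

Let $\mathcal X=\{1,2,3,4\}$ be uniform, with $y(x)=x$ and $\phi(x)=e_x$. With probability $1-\eta$ let $x_2=x_1$. Otherwise obtain $x_2$ from $x_1$ by the swap $1\leftrightarrow2$, $3\leftrightarrow4$. Put

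$$S_t=f_t(1)+f_t(2)-f_t(3)-f_t(4),\qquad S_t'=f_t(1)-f_t(2).$$

Apart from the added noise, $S_{t+1}=A_tS_t$ and $S'_{t+1}=\varrho A_tS'_t$, where $\varrho=\lambda/(\lambda+4\eta)<1$.

Condition on the matrices, and let $q_j=\|A_{t-1}\cdots A_{t-j}\|_F^2/d$. Then $S_t$ and $S'_t$ are centered Gaussians with total variances $4W$ and $2W'$, where

$$W=\varepsilon^2\sum_{j<t}q_j,\qquad W'=\varepsilon^2\sum_{j<t}\varrho^{2j}q_j .$$

The event in the proposition implies $|S_t|\le2b$ and $|S_t'|\ge a$. Its conditional probability is thus at most $\min\{1,\ b\sqrt{d/W},\ 2W'/a^2\}$. Split according to whether $W>H$. For all $H,n>0$, this quantity is at most

$$b\sqrt{d/H}+\frac{2\varrho^{2n}H}{a^2}+\min\Big\{1,\ \frac{2\varepsilon^2}{a^2}\sum_{j<\min(n,t)}q_j\Big\}.$$

The expectation of the last term tends to zero uniformly in $t$, because the matrices are i.i.d. Let $\varepsilon\to0$, then $n\to\infty$, then $H\to\infty$. ∎

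## B Deferred Proofs

Below, $C$ denotes absolute constants that do not depend on $\kappa$ or $C_0$. We take $\kappa\le1/400$, and reduce it further in Appendix B.4. We then choose $C_0$ so that $M\ge10/\kappa$ and $Ce^{-M^2/256}\le\tau$.

We often use the following facts:

- $K\le1/p$.
- $M\sigma\le\kappa^3\sqrt p$.
- $|b|_\infty\le\|b\|/\sqrt p$ whenever $b$ is constant on classes.

### B.1 The random field

**Lemma B.1.** *For $L\ge1$, independent $N(0,I_d)$ frequencies are $(\tau,L)$-accurate with probability at least $1-Cd^{13/2}L/(\tau\sqrt m)$.*

*Proof.* A partial derivative of $\chi$ of order at most six is a centered average of terms $P(\omega_j)h(\omega_j^\top\theta)$. Here $P$ is a monomial of degree at most six, and $h$ is $\pm\cos$ or $\pm\sin$.

We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12): applying 1-Lipschitz maps that vanish at zero to the coordinates at most doubles an expected absolute Rademacher supremum. After symmetrization with random signs $s_j$, the expected supremum over $|\theta|\le L$ is therefore at most

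$$2\,\mathbb E\Big|\frac1m\sum_js_jP(\omega_j)\Big|+4L\,\mathbb E\Big|\frac1m\sum_js_j|P(\omega_j)|\omega_j\Big|\le CL\sqrt{d/m}.$$

Sum over the at most $7d^6$ partial derivatives and apply Markov's inequality. ∎

Let $\Psi(z)\in\mathbb R^{2m\times d}$ be $\sqrt d$ times the Jacobian of $\psi$, so that

$$F_t(z)=d^{-1/2}\Psi(z)^\top G_t.$$

Identifying $\mathbb R^{2m}$ with $\mathbb C^m$, we have

$$\Psi(z)e=m^{-1/2}\big(i(\omega_j^\top e)\exp(iM\omega_j^\top z)\big)_j .$$

Consequently $\Psi(z)^\top\Psi(z')=B(M(z-z'))$, where

$$B(\theta)=\frac1m\sum_j\omega_j\omega_j^\top\cos(\omega_j^\top\theta)=(I-\theta\theta^\top)e^{-|\theta|^2/2}-\nabla^2\chi(\theta).\tag{6}$$

In particular, $\|\Psi(z)\|_{\rm op}\le1.01$. Write $\dot\Psi(z)[a]$ for the derivative of $\Psi$ in direction $a$.

**Lemma B.2.** *For all $z,z',a$,*

$$\|\Psi(z)-\Psi(z')\|_{\rm op}\le2M|z-z'|,\tag{7}$$

$$\|\Psi(z+a)-\Psi(z)-\Psi(z'+a)+\Psi(z')\|_{\rm op}\le4M^2|a||z-z'|,\tag{8}$$

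$$\|\Psi(z+a)-\Psi(z)-\dot\Psi(z')[a]\|_{\rm op}\le4M^2|a|(|z-z'|+|a|).\tag{9}$$

*The singular values of $\dot\Psi(z)[a]$ lie in $[0.8M|a|,\,2M|a|]$. If $M|z-z'|\le L$, the singular values of $\Psi(z)-\Psi(z')$ are at least $0.6\min\{M|z-z'|,2\}$.*

*Proof.* Let $e,e'$ be unit vectors. By accuracy at $\theta=0$, the averages of $(\omega_j^\top e)^4$ and $(\omega_j^\top e)^6$ are at most $4$ and $16$. The average of $(\omega_j^\top e)^2(\omega_j^\top e')^2$ is at least $1-\tau$.

These bounds give the claim about $\dot\Psi$. Together with Hölder's inequality, $|e^{is}-1|\le|s|$ and $|e^{is}-1-is|\le s^2/2$, they also give (7)–(9).

For the last claim, put $\theta=M(z-z')$. The Gram matrix is $2(B(0)-B(\theta))$. Since $\chi$ is even, (6) bounds its least eigenvalue below by

$$2(1-e^{-|\theta|^2/2})-\tau\min\{|\theta|^2,4\}\ge(0.43-\tau)\min\{|\theta|^2,4\}.\qquad∎$$

**Lemma B.3.** *Let $G$ be standard Gaussian. For a deterministic function $A:\mathcal X\to\mathbb R^{2m\times d}$, put $Y=d^{-1/2}A^\top G$. Then*

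$$\mathbb P(\|Y\|>2\|A\|)\le e^{-d/4}.$$

*If $A$ is a single matrix whose singular values are at least $s$, then $\mathbb P(|Y|<s/2)\le e^{-d/4}$.*

*Proof.* Comparison with a $\chi^2_d$ variable gives

$$\mathbb E\exp\big(d|Y(x)|^2/(4\|A(x)\|_{\rm op}^2)\big)\le2^{d/2}.$$

Apply Jensen's inequality with weights proportional to $\|A(x)\|_{\rm op}^2\,d\mu(x)$, and then Markov's inequality. The first probability is at most $2^{d/2}e^{-d}$. The second is at most $\mathbb P(\chi_d^2<d/4)\le(e^{3/4}/4)^{d/2}$. ∎

The same argument shows that the weight noise $\xi_t=\varepsilon Z_t\phi/\sqrt d$ satisfies $\mathbb P(\|\xi_t\|>2\varepsilon)\le e^{-d/4}$.

### B.2 One round

Let $Rg$ minimize $\mathcal L_{\rm align}(f)+\lambda\|f-g\|^2$ over $f\in V$, applied coordinatewise. Then $R=\lambda(\lambda+A_V)^{-1}P_V$. Here $P_V$ is the projection onto $V$, and $A_V\succeq0$ represents $\mathcal L_{\rm align}$ on $V$. Thus $R$ is a self-adjoint linear contraction.

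By strong convexity, Algorithm 1 can be written as

$$f_{t+1}=R(F_t\circ f_t)+\iota_t+\xi_t,\qquad\|\iota_t\|\le\delta\le\varepsilon.\tag{10}$$

**Lemma B.4.** *If $b$ is constant on classes, then for every $r\in L^2(\mu)^d$,*

$$\|(I-\Pi)R(b+r)\|\le5\sqrt{\eta/\gamma}\,|b|_\infty+\frac\kappa M\|r\|,\qquad\|R(b+r)-b\|\le5\sqrt{\eta/\lambda}\,|b|_\infty+2\|r\|.\tag{11}$$

*Moreover, $\|R-\Pi\|_{\rm op}\le\kappa$.*

*Proof.* The competitor $g=\sum_k\pi_kb_k$ satisfies $\|g-b\|\le\sqrt\eta|b|_\infty$. Also,

$$\mathcal L_{\rm align}(g)^{1/2}\le\mathcal L_{\rm align}(b)^{1/2}+2\|g-b\|\le4\sqrt\eta|b|_\infty.$$

Hence the square root of the minimum value for the target $b+r$ is at most $5\sqrt\eta|b|_\infty+\sqrt\lambda\|r\|$. Bounding each term of the objective by this minimum, and using Assumption 1, gives (11).

Next write $R-\Pi=(I-\Pi)R+\Pi(R-I)$. By (11), the first term has norm at most $\kappa/M$. The second is the adjoint of $(R-I)\Pi$, whose norm is at most $5\sqrt{\eta/(\lambda p)}\le5\kappa^2$. ∎

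Put $s_t=\|f_t-\Pi f_t\|$ and $\rho=\kappa/M$. Call $f_t$ *tight* if $s_t\le25\sigma$ and $\max_k|c_t(k)|\le4$. Call classes $k,l$ *close* at time $t$ if $|c_t(k)-c_t(l)|\le\rho$. Let $\mathcal C_t$ be the graph of close pairs.

Call round $t$ *good* if all of the following hold:

- $\max_k|F_t(c_t(k))|\le3$.
- $\|F_t\circ f_t-F_t\circ\Pi f_t\|\le\min\{4Ms_t,5\}$.
- $\|\xi_t\|\le2\varepsilon$.
- If $f_t$ is tight, then $|F_t(c_t(k))-F_t(c_t(l))|\ge0.3\min\{M|c_t(k)-c_t(l)|,2\}$ for all $k,l$.

By Lemmas B.2 and B.3, given any past, a round fails to be good with probability at most

$$\alpha_0:=2K^2e^{-d/4}\le\frac{\alpha}{2t_0}.$$

**Lemma B.5.** *After $J$ consecutive good rounds, the encoder is tight. During good rounds that start from a tight encoder:*

1. *The encoder stays tight, and $|c_{t+1}(k)-F_t(c_t(k))|\le16\kappa^2$.*
2. *A pair that is not close at time $t$ does not become close. From time $t+2$ on, its distance is at least $1/2$.*
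3. *Classes joined by a path of length at most $2^i$ in $\mathcal C_{t+2i}$ are close at time $t$.*

*Proof.* Apply (11) with $b=F_t\circ\Pi f_t$ and $r=F_t\circ f_t-b$. In a good round, (10) gives

$$s_{t+1}\le18\sigma+\tfrac14\min\{s_t,1\}.$$

After $j\geq1$ good rounds the spread is at most $24\sigma+4^{-j}$. So the bound $s_t\le25\sigma$ is reached after $J-1$ rounds, and it is preserved once it holds.

When this bound holds, the second inequality in (11) gives

$$|c_{t+1}(k)-F_t(c_t(k))|\le p^{-1/2}\big(15M\sigma/\kappa+200M\sigma+3\sigma\big)\le16\kappa^2 .$$

This proves tightness and part 1.

A distance above $\rho$ becomes at least $0.3\kappa-32\kappa^2\ge\kappa/5\ge2/M$. A distance of at least $2/M$ becomes at least $0.6-32\kappa^2\ge1/2$. This proves part 2.

The endpoints of a two-edge path in $\mathcal C_{t+2}$ are at distance at most $2\rho<1/2$. By part 2 they were close at time $t$. Induction on $i$ proves part 3. ∎

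*Proof of Proposition 3.3.* The proof of (11) used only Assumptions 1 and 2 and comparison with $\sum_k\pi_kb_k$. It therefore applies to minimizers over $\mathcal F$ when $|b|_\infty\le3$. Parts 1 and 2 of Lemma B.5 follow, with $\iota_t=\xi_t=0$. Take a union bound over $T$ rounds. ∎

### B.3 Rotating the adversary

The next lemma approximately undoes different translations at well-separated locations with a single orthogonal matrix.

**Lemma B.6.** *Let $\zeta_1,\dots,\zeta_q$, with $q\le K$, have norm at most $4$ and be pairwise at least $2/5$ apart. Let $|v_j|\le1/20$. There is an orthogonal matrix $O$, continuous in these data, such that for all $j$ and $z$,*

$$\|O\Psi(z+v_j)-\Psi(z)\|_{\rm op}\le C\Big(M^2|v_j||z-\zeta_j|+M|z-\zeta_j|\,\mathbb 1\{|z-\zeta_j|>\tfrac18\}\max_i|v_i|+\kappa p\sum_i|v_i|\Big).\tag{12}$$

*Proof.* **One location.** Fix $j$. The matrices

$$P=\Psi(\zeta_j)B(0)^{-1/2},\qquad P'=\Psi(\zeta_j+v_j)B(0)^{-1/2}$$

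have orthonormal columns. By (6), $S=P^\top P'$ is symmetric. Since $(1-s^2)e^{-s^2/2}\ge-2e^{-3/2}$ for all $s$, we also have $S\succeq-I/2$. Define

$$T=(2I+2S)^{-1/2},\qquad H=(P+P')T,\qquad O_j=(I-2PP^\top)(I-2HH^\top).$$

Then $H^\top H=I$ and $HH^\top P'=(P+P')/2$. Hence $O_j$ is orthogonal and $O_jP'=P$. In other words, $O_j\Psi(\zeta_j+v_j)=\Psi(\zeta_j)$.

We have the identities

$$O_j-I=2(I-2PP^\top)\big[(P-H)P^\top+H(P-H)^\top\big],$$

$$H-P=(P'-P)T+P(2T-I).$$

Also $\|T\|_{\rm op}\le1$ and $\|2T-I\|_{\rm op}\le2\|I-S\|_{\rm op}\le CM|v_j|$. Therefore, for every matrix $Y$,

$$\|(O_j-I)Y\|_{\rm op}\le CM|v_j|\,\|P^\top Y\|_{\rm op}+C\|(P'-P)^\top Y\|_{\rm op}.\tag{13}$$

In particular, $\|O_j-I\|_{\rm op}\le CM|v_j|$.

Now write

$$O_j\Psi(z+v_j)-\Psi(z)=O_j\big[\Psi(z+v_j)-\Psi(z)-\Psi(\zeta_j+v_j)+\Psi(\zeta_j)\big]+(O_j-I)\big[\Psi(z)-\Psi(\zeta_j)\big].$$

By (7) and (8),

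$$\|O_j\Psi(z+v_j)-\Psi(z)\|_{\rm op}\le CM^2|v_j||z-\zeta_j|.\tag{14}$$

**Distant points.** Let $I_j$ be the segment from $\zeta_j$ to $\zeta_j+v_j$. By (6) and the choice of $C_0$, the matrix $B$ and its first derivative have norm at most $2\tau$ on $M/8\le|\theta|\le L$. Thus (13) gives

$$\|(O_j-I)\Psi(z)\|_{\rm op}\le C\tau M|v_j|=C\kappa p|v_j|\quad\text{if }|z|\le7K\text{ and }{\rm dist}(z,I_j)\ge\tfrac18.\tag{15}$$

The segments are at least $3/10$ apart. So every point is within $1/8$ of at most one of them.

**All locations.** Take $O=O_1\cdots O_q$. By telescoping, a product of some of the $O_i$ or their inverses moves $Y$ by at most the corresponding sum of the terms $\|(O_i-I)Y\|_{\rm op}$.

Suppose that $|z-\zeta_j|\le1/8$. The left side of (12) is at most

$$\|O_j\Psi(z+v_j)-\Psi(z)\|_{\rm op}+\sum_{i>j}\|(O_i-I)\Psi(z+v_j)\|_{\rm op}+\sum_{i<j}\|(O_i-I)\Psi(z)\|_{\rm op}.$$

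Both $z$ and $z+v_j$ are within $1/8$ of $I_j$, so (14) and (15) prove the claim.

Otherwise, bound the left side of (12) by $2M|v_j|+\sum_i\|(O_i-I)\Psi(z)\|_{\rm op}$. If $|z|\le7K$, then (15) applies to all but one term of the sum, and the remaining term is at most $CM\max_i|v_i|$. If $|z|>7K$, the sum is at most $CMK\max_i|v_i|$, and $K\le|z-\zeta_j|$. ∎

### B.4 Merged classes split

**Lemma B.7.** *Condition on any past, and call the present time $0$. Suppose that $f_0$ is tight and $\mathcal C_0$ has an edge. Let $E$ be the event that rounds $0,\dots,J-1$ are good and $\mathcal C_0=\dots=\mathcal C_J$. Then $\mathbb P(E)\le5/8$.*

*Proof.* We may assume that $\mathbb P(E)>0$. By part 3 of Lemma B.5, closeness at time $0$ is then an equivalence relation. Call its equivalence classes *groups*. Let $\Pi_0$ be conditional expectation given the group. Then $\Pi_1=\Pi-\Pi_0$ is a nonzero orthogonal projection.

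**A second run.** Choose a scalar function $a^\circ$ in the range of $\Pi_1$ with $\|a^\circ\|=2\delta$. Put $h=e_1\sum_ka_k^\circ\pi_k$. By Assumption 3,

$$\|h-a^\circ e_1\|\le\sqrt\eta\,|a^\circ|_\infty\le2\kappa^3\delta.\tag{16}$$

The weight matrix of $h$ has Frobenius norm at most $2\mathcal K\delta/\sqrt p=\varepsilon/(4\sqrt d)$. Adding $h$ to $\xi_1$ therefore shifts $Z_1$ by at most $1/4$ in Frobenius norm. This changes the law of $Z_1$ by at most $1/8$ in total variation.

Construct a run $f'$ that agrees with $f$ until this noise is added, so that $f_2'=f_2+h$. For $t\ge2$ use the same weight noise in both runs. Suppressing $t$, write

$$u=f'-f,\qquad a=\Pi_1u,\qquad v=\Pi_0u,\qquad w=(I-\Pi)u,\qquad\zeta=\Pi_0f.$$

Let $O$ be the matrix of Lemma B.6 for the group values $(\zeta_j,v_j)$ when its hypotheses hold. Let $O=I$ otherwise. Give the second run the adversary $G_t'=O^\top G_t$.

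Since $O$ depends only on the past, $G_t'$ is standard Gaussian and independent of the past. So the second run has the law of the algorithm, except for the shift of $Z_1$. Let $E'$ be its copy of the event $E$. Then

$$\mathbb P(E\cap E')\ge2\mathbb P(E)-\tfrac98.\tag{17}$$

We will show that on $E\cap E'$, outside an event of probability at most $J\alpha_0$, the following bounds hold for $2\le t\le J$:

$$\|a\|\ge2^{t-2}\delta,\qquad\|u-a\|\le\|a\|,\qquad|v|_\infty\le\tfrac1{20}.\tag{18}$$

For $t=2$ they follow from (16).

Suppose that (18) holds at time $t$, and that the conditions defining $E$ and $E'$ have held so far. Then both encoders are tight, and

$$|f-\zeta|\le\rho+|f-\Pi f|,\qquad|a|_\infty\le2\rho,\qquad\|w\|\le50\sigma.\tag{19}$$

By Lemma B.5, the group centers are at least $1/2-2\rho\ge2/5$ apart. Hence Lemma B.6 applies.

**Decomposing the difference.** Put $g=f+v+a$, so that $f'=g+w$. Write

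$$O\Psi(f')-\Psi(f)=A_0+A_1+A_2,$$

where

$$A_0=O\dot\Psi(\zeta+v)[a],\qquad A_1=O\big[\Psi(g+w)-\Psi(g)\big],$$

$$A_2=O\big[\Psi(f+v+a)-\Psi(f+v)-\dot\Psi(\zeta+v)[a]\big]+\big[O\Psi(f+v)-\Psi(f)\big].$$

We first bound $A_2$. By (9) and (19), its first bracket has norm at most

$$4M^2\big(3\rho\|a\|+25\sigma|a|_\infty\big)\le C\kappa M\|a\|.$$

For its second bracket, use (12). Where $|f-\zeta|>1/8$, we have $|f-\zeta|\le2|f-\Pi f|$. Also $p\sum_i|v_i|\le\|v\|$. So this bracket has norm at most

$$C\big(M^2\rho\|v\|+M^2\sigma|v|_\infty+\kappa\|v\|\big)\le C\kappa M\|v\|.$$

Next, (7) gives $\|A_1\|\le2M\|w\|$. The class means of $A_1$ are much smaller. Indeed, $\dot\Psi(\Pi g)[w]$ has mean zero on each class, and $g-\Pi g=f-\Pi f$. Write $\mathbb E_k$ for expectation within class $k$. Then (9) and the Cauchy–Schwarz inequality give

$$\|\mathbb E_kA_1\|_{\rm op}\le4M^2\,\mathbb E_k\big[|w|(|f-\Pi f|+|w|)\big]\le4M^2\frac{75\sigma}{\sqrt p}\big(\mathbb E_k|w|^2\big)^{1/2}.$$

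By (18) and orthogonality, $\|v\|,\|w\|\le\|a\|$. We conclude that

$$\|A_0\|,\ \|A_1\|\le2M\|a\|,\qquad\|\Pi A_1\|,\ \|A_2\|\le C\kappa M\|a\|.\tag{20}$$

**Growth.** Put $Y_i=d^{-1/2}A_i^\top G_t$. The $A_i$ are determined by the past. By Lemmas B.2 and B.3, the following hold except with conditional probability at most $(2K+4)e^{-d/4}\le\alpha_0$:

- $\|Y_i\|\le2\|A_i\|$ for $i=0,1,2$, and $\|\Pi Y_1\|\le2\|\Pi A_1\|$.
- $|Y_0|\ge0.4M|a|$ on each class.
- $|F_t'(c_t'(k))-F_t(c_t(k))|\le2\|O\Psi(c_t'(k))-\Psi(c_t(k))\|_{\rm op}$ for each $k$.

Within each group, $Y_0$ is one linear map applied to $a$. Therefore $\Pi_1Y_0=Y_0$.

By (10),

$$u_{t+1}-Y_0=(R-\Pi)(Y_0+Y_1)+\Pi Y_1+RY_2+\iota_t'-\iota_t.$$

By Lemma B.4 and (20), this has norm at most $C\kappa M\|a\|+2\delta$. For small enough $\kappa$ it is at most $0.1M\|a\|$, since $\|a\|\ge\delta$. Hence

$$\|\Pi_1u_{t+1}\|\ge0.3M\|a\|\ge2\|a\|,\qquad\|(I-\Pi_1)u_{t+1}\|\le0.1M\|a\|.$$

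This proves the first two bounds in (18) at time $t+1$.

For the third bound, let class $k$ belong to group $j$. By (7), and by (12) at $z=\zeta_j$,

$$\|O\Psi(c_t'(k))-\Psi(c_t(k))\|_{\rm op}\le4M\rho+\|O\Psi(\zeta_j+v_j)-\Psi(\zeta_j)\|_{\rm op}\le C\kappa .$$

On $E\cap E'$, round $t$ is good in both runs. Part 1 of Lemma B.5 then gives $|c_{t+1}'(k)-c_{t+1}(k)|\le C\kappa$. This is at most $1/20$ for small enough $\kappa$. Averaging within groups completes the induction.

**Conclusion.** At $t=J$, (18) gives $\|a\|>1$. But $|a|_\infty\le2\rho<1$ on $E\cap E'$. Therefore $\mathbb P(E\cap E')\le J\alpha_0\le1/8$, and (17) gives $\mathbb P(E)\le5/8$. ∎

### B.5 Proof of Theorem 3.1

Condition on the history up to time $t-t_0$. With probability at least $1-\alpha/2$, all of the remaining rounds are good. Divide these rounds into $J$ initial rounds, $N$ blocks of length $5J$, and $4J$ final rounds.

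Call a block *stuck* if it starts from a tight encoder with a close pair, and the event of Lemma B.7 occurs in its first $J$ rounds. Given any past, a block is stuck with probability at most $5/8$. By stochastic domination and Hoeffding's inequality, at least $N/8\ge K$ blocks are not stuck, except with probability $e^{-N/8}\le\alpha/2$.

Suppose that both events occur. By Lemma B.5, the encoder is tight after the initial rounds, and from then on the graph of close pairs only loses edges.

Consider a block that is not stuck and whose initial graph has an edge. Some edge $kl$ disappears in its first $J$ rounds. Since $\delta\le K^{-1/2}/8$, we have $4J\ge2\lceil\log_2K\rceil$. Part 3 of Lemma B.5 therefore puts $k$ and $l$ in different components by the end of the block.

The number of components can increase at most $K-1$ times. So no close pair remains after the last block. Part 2 of Lemma B.5, applied during the final rounds, gives (5). ∎

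### B.6 Proof of Theorem 3.2

Write $n=n_s$, and mark empirical quantities with the subscript $n$. Note that $\dim\widetilde V\le\Lambda$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider $n$ i.i.d. positive semidefinite matrices of dimension at most $\Lambda$, with mean $I$ and norm at most $b$. Their average has an eigenvalue below $1/2$ with probability at most $\Lambda e^{-n/(8b)}$. It has an eigenvalue above $2$ with probability at most $\Lambda e^{-n/(3b)}$.

**Norms.** Taking $b=\Lambda$ gives, except with probability $\alpha/2$,

$$\tfrac12\|g\|^2\le\|g\|_n^2\le2\|g\|^2\qquad(g\in\widetilde V).\tag{21}$$

In particular, every empirical class mass is at least $p/2$.

**The gap.** Let $\mathcal D(g)$ be the left side of Assumption 1. Its single-pair version depends only on $g-\Pi g$, and is at most

$$4\Lambda\|g-\Pi g\|^2\le(4\Lambda/\gamma)\mathcal D(g).$$

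Apply the matrix Chernoff inequality on $(I-\Pi)V$. Except with probability $\alpha/4$, we have $\mathcal D_n\ge\mathcal D/2$ on $V$. Together with (21), this gives

$$\mathcal D_n(g)\ge\frac\gamma4\|g-\Pi g\|_n^2\ge\frac\gamma4\|g-\Pi_ng\|_n^2 .$$

**False pairs and approximation.** For i.i.d. variables $X_i\in[0,b]$ with mean at most $\eta$, the bound $\mathbb Ee^{X_i/b}\le e^{(e-1)\eta/b}$ gives

$$\mathbb P\Big(\frac1n\sum_iX_i>2\eta+\frac{bs}{n}\Big)\le e^{-s-n\eta/(4b)}.$$

Take $b=1$ and $s=\log(1/\alpha)$. This verifies the empirical Assumption 2, except with probability $\alpha$.

For every sign vector $s$, the function $s^\top(\pi-e_y)$ lies in $\widetilde V$ and has squared norm at most $\eta$. Hence $\|\pi(x)-e_{y(x)}\|_{\ell_1}^2\le\Lambda\eta$ for all $x$. Taking $b=\Lambda\eta$ and $s=0$ above verifies the empirical Assumption 3, except with probability $\alpha/4$. The case $\eta=0$ is immediate.

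**Transfer.** Apply Theorem 3.1 to the empirical law. With total probability at least $1-3\alpha$, the empirical centers $\hat c(k)$ are at least $1/2$ apart and $\|f_t-\hat c(y)\|_n\le25\sigma$. Here $\sigma$ is computed from the replaced parameters.

The coordinates of $f_t-\hat c(y)$ lie in $\widetilde V$. By (21) and Markov's inequality,

$$P_{\rm tar}\big(|f_t(x)-\hat c(y(x))|\ge\tfrac18\big)\le64\cdot1250\,\beta\sigma^2\le\mathcal E .$$

The probability that some labeled example lies in this exceptional set is at most $\mathcal E/p_{\rm tar}$. Suppose that none does. Then the embedding of every test point outside the set is at distance less than $1/4$ from its own labeled example, and at distance more than $1/4$ from all the others. Hence ${\rm Err}(Q_{f_t})\le\mathcal E$. ∎
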